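# On the Optimal Inputs of a Gaussian Channel with an MMSE Disturbance Constraint: A Proof of the Bustin–Shamai Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-limited input of length $n$ is sent over a Gaussian channel with signal-to-noise ratio (SNR) $s$. A second receiver, with SNR $s_0$, must be able to estimate the input with a prescribed minimum mean square error (MMSE). Bustin and Shamai conjectured that for $n=1$ the input maximizing the mutual information is discrete. This paper proves the conjecture for all positive SNRs and every positive MMSE level that the full-power Gaussian input fails to meet.

For $s\le s_0$, every optimal input is shown to be discrete in every dimension. The proof turns the concavity of the MMSE into a reverse Poincaré inequality, which limits the number of mass points through the uncertainty principle. For $n\ge2$ and $s>s_0$, optimal inputs are shown to be singular, and their discreteness is left open. When $s$ is large enough in terms of the other parameters, the support is unbounded.

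The optimal value is also determined to within 4 nats per dimension, for all lengths and parameters. Write the MMSE level as $\mathrm e^{-L}/s_0$. For fixed $n$ and $s\ge s_0$, as $L\to\infty$ and $s_0/L\to\infty$, the loss relative to infinite length is $\frac12\log L$ plus a constant given by the optimal sphere packing density of $\mathbb R^n$, up to a vanishing error.

## I. Introduction

An input $X\in\mathbb R^n$ is observed by an intended and an unintended receiver,
$$
Y=\sqrt{s}\,X+Z,\qquad Y_0=\sqrt{s_0}\,X+Z_0,
$$
where $s,s_0>0$ and the noises $Z,Z_0\sim\mathcal N(0,\mathbf I)$ are independent of $X$. At SNR $\gamma$, set
$$
I_n(X,\gamma)=\tfrac1n I(X;\sqrt\gamma X+Z),\qquad
\mathrm{mmse}(X,\gamma)=\tfrac1n\mathbb E\big|X-\mathbb E[X\mid\sqrt\gamma X+Z]\big|^2 .
$$
The MMSE at $s_0$ is the interference that remains after the unintended receiver subtracts its best estimate of $X$. Limiting it gives the following model of one link in an interference channel [1]–[3].

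**Definition 1** (*max-I problem* [1]). For $0<\beta<1$,
$$
\mathcal C_n(s,s_0,\beta)=\sup\Big\{I_n(X,s):\ \mathbb E|X|^2\le n,\ \ \mathrm{mmse}(X,s_0)\le\frac{\beta}{1+\beta s_0}\Big\}.\tag{1}
$$

An input satisfying both constraints is *feasible*, and a feasible input attaining the supremum is *optimal*. The endpoints of the range of $\beta$ are trivial: $\beta=1$ admits the Gaussian input, and $\beta=0$ admits only constants.

Bustin and Shamai [2, Sec. VIII] and Shamai, in his Shannon Lecture [3, Sec. VI.3], conjectured that the optimal input for $n=1$ is discrete. Three features separate (1) from the classical problems with discrete optimizers. The feasible set need not be convex, because the MMSE is concave in the input law. The amplitude is not bounded. Finally, the feasible input $\mathcal N(0,\beta)$ satisfies the first-order optimality condition at every point of the line, so that condition alone cannot prove the conjecture.

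### A. Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $h_b$ is the binary entropy, and $\bar\Phi$ is the standard Gaussian tail. A set is *$d$-separated* if its points are at mutual distances at least $d$. An input is *discrete* if its support has finitely many points in each bounded set. Throughout,
$$
m=\frac{\beta}{1+\beta s_0},\qquad L=\log\frac1{s_0m}=\log\Big(1+\frac1{\beta s_0}\Big).
$$

## II. Past Work and Paper Contributions

Three known results are used.

**Proposition 1** (*I-MMSE* [4]). *If $\mathbb E|X|^2<\infty$, then $\frac{d}{d\gamma}I_n(X,\gamma)=\frac12\mathrm{mmse}(X,\gamma)\le\frac1{2\gamma}$. For discrete $X$, $nI_n(X,\gamma)\to H(X)$ as $\gamma\to\infty$.*

**Proposition 2** (*Single-crossing bound* [5], [6]; *D-bound* [1, Thm. 1]). *A feasible $X$ satisfies $\mathrm{mmse}(X,\gamma)\le\beta/(1+\beta\gamma)$ for $\gamma\ge s_0$. For $0<\gamma\le s_0$ it satisfies*
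$$
\mathrm{mmse}(X,\gamma)\le\mathrm{mmse}(X,s_0)+(n+2)\big(\gamma^{-1}-s_0^{-1}\big).\tag{2}
$$

**Proposition 3** (*Mixed inputs* [1, Prop. 6]). *Let $X=X_D+X_G$, where $X_G\sim\mathcal N(0,\delta\mathbf I)$ is independent of $X_D$ and $\mathbb E|X_D|^2<\infty$. With $\gamma'=\gamma/(1+\delta\gamma)$,*
$$
I_n(X,\gamma)=\tfrac12\log(1+\delta\gamma)+I_n(X_D,\gamma'),\qquad
\mathrm{mmse}(X,\gamma)=\frac{\delta}{1+\delta\gamma}+\frac{\mathrm{mmse}(X_D,\gamma')}{(1+\delta\gamma)^2}.
$$

This is stated in [1] for $n=1$. Its proof, by the chain rule and Proposition 1, applies to every $n$.

The limit of (1) as $n\to\infty$ was found in [2]:
$$
\mathcal C_\infty=\tfrac12\log\big(1+\min(s,s_0)\big)+\tfrac12\log\big(1+m[s-s_0]^+\big).\tag{3}
$$
For finite $n$, Dytso *et al.* [1] improved the upper bound (3) by means of the D-bound. For $n=1$ they showed that mixed inputs come within $O(\log\log\frac1m)$ of their bound. The converse was sharpened in [7], and the subject is surveyed in [8]. These works settle neither the conjecture nor the necessity of the growing gap.

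Discreteness is usually proved by Smith's method [9], which combines an optimality condition with the identity theorem. In several dimensions this generally gives only a support of measure zero [10]. Under a peak constraint, the optimal vector input in fact lies on concentric spheres [11]. We use a form of Smith's method for $s>s_0$.

For $s\le s_0$ we use second variations. These have been used to bound supports for interaction energies [12] and for mixture likelihoods [13]. Our final counting step is the mean-dispersion principle of Shapiro, as developed by Jaming and Powell [14]. The role of the minimum distance at high SNR has a counterpart for entropy-constrained inputs in [15].

### A. Contributions and Paper Outline

Section III states the results.

- Theorem 1 proves the conjecture, and extends it to every $n$ when $s\le s_0$.
- Theorem 2 shows that the optimal support is unbounded for large $s$.
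- Theorem 3 determines $\mathcal C_n$ to within an absolute constant.
- Theorem 4 identifies the constant in a high-SNR, small-MMSE limit.

Sections IV and V prove the two parts of Theorem 1. The remaining proofs are in the appendices.

## III. Main Results

### A. max-I problem: structure of the optimal inputs

**Theorem 1** (*Discreteness*). *Let $n\ge1$, $s,s_0>0$ and $0<\beta<1$. An optimal input exists, and every optimal input $X$ has the following properties.*

*(a) If $s\le s_0$, there is a finite $N$, which may depend on $X$, such that each ball of radius one contains at most $N$ points of the support of $X$.*

*(b) If $s>s_0$, the support of $X$ lies in the zero set of a real-analytic function on $\mathbb R^n$ that is not identically zero. It therefore has Lebesgue measure zero.*

*In particular, every optimal input is discrete if $n=1$, and also if $s\le s_0$.*

*Proof:* See Appendix A for existence, Section IV-A for (a), and Section V for (b). ∎

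Problem (1) is invariant under rotations, but for $n\ge2$ and $s\le s_0$ none of its solutions is. The MMSE constraint forces the transmitter to use a constellation. Theorem 1 also shows that a mixed input with $\delta>0$ is never exactly optimal.

**Theorem 2** (*Unbounded support*). *For each $n$, $s_0>0$ and $0<\beta<1$ there is an $s^*<\infty$ such that, for $s>s^*$, every optimal input has unbounded support. For $n=1$ such an input has countably infinitely many mass points.*

*Proof:* See Appendix C. ∎

It is asserted in [1, Sec. III-D] that finite constellations are not optimal for $s\ge s_0$. A gap result does not establish this by itself, since the constellation may grow with $s$. Theorem 2 proves the assertion for large $s$.

### B. max-I problem: $\mathcal C_n$ to within a constant

**Theorem 3.** *Let $s_e=\dfrac{n\,s_0}{n+L}$ and*
$$
\bar{\mathcal C}_n=\tfrac12\log\big(1+\min(s,s_e)\big)+\tfrac12\log\big(1+m[s-s_0]^+\big).
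$$
*For all $n\ge1$, $s,s_0>0$ and $0<\beta<1$,*
$$
\bar{\mathcal C}_n-4\le\mathcal C_n(s,s_0,\beta)\le\bar{\mathcal C}_n+3 .
$$

*Proof:* See Appendix E. ∎

Up to a constant, finite length replaces $s_0$ by $s_e$ in the first term of (3). For $s\ge s_0$ and $s_e\ge1$, the loss $\mathcal C_\infty-\mathcal C_n$ is thus $\frac12\log(1+L/n)+O(1)$. The gap in [1] is of order $\log(L+\log s_0)$. Its growth in $L$ reflects a real loss, while its growth in $s_0$ at fixed $L$ can be removed.

### C. max-I problem: the exact loss and sphere packing

Let $N_T$ be the largest size of a $2$-separated subset of a closed cube of side $T$ in $\mathbb R^n$. The limit $\rho_n=\lim_{T\to\infty}N_T/T^n$ is the optimal center density of sphere packings [16].

**Theorem 4.** *Fix $n$. If $L\to\infty$ and $s_0/L\to\infty$, then uniformly in $s\ge s_0$,*
$$
\mathcal C_\infty-\mathcal C_n=\frac12\log\frac{L}{\pi\mathrm e\,\rho_n^{2/n}}+o(1).
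$$
*Mixed inputs attain $\mathcal C_n$ to within $o(1)$ in this limit.*

*Proof:* See Appendix F. ∎

Since $\rho_1=\frac12$, the scalar loss is $\frac12\log\frac{4L}{\pi\mathrm e}+o(1)$. The values $\rho_8=\frac1{16}$ [17] and $\rho_{24}=1$ [18] give the leading terms $\frac12\log\frac{2L}{\pi\mathrm e}$ and $\frac12\log\frac{L}{\pi\mathrm e}$. In any dimension, solving the max-I problem in this limit amounts to finding the optimal packing density.

## IV. Properties of the Second Variation of the MMSE

From now on the output at SNR $\gamma$ is scaled to $Y_\gamma=X+Z/\sqrt\gamma$, and $\varphi_\gamma$ is the density of $Z/\sqrt\gamma$. Input laws $P,Q$ have finite second moments, and their output densities are $p_\gamma=P*\varphi_\gamma$ and $q_\gamma=Q*\varphi_\gamma$. We write $G=\mathcal N(0,\mathbf I)$. For $X\sim P$, define
$$
\mathcal I(P)=nI_n(X,s),\qquad\mathcal M(P)=n\,\mathrm{mmse}(X,s_0),\qquad\mathcal E(P)=\mathbb E|X|^2 .
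$$
Let $f_P(y)=\mathbb E[X\mid Y_{s_0}=y]$, and put
$$
i_P(x)=D\big(\varphi_s(\cdot-x)\,\|\,p_s\big),\qquad r_P(x)=\mathbb E\big|x-f_P(x+Z/\sqrt{s_0})\big|^2 .
$$

Differentiating under the integral gives the standard identities
$$
f_P(y)=y+s_0^{-1}\nabla\log p_{s_0}(y),\qquad
\Delta\log p_{s_0}(y)=s_0^2\operatorname{Tr}\operatorname{Cov}(X\mid Y_{s_0}=y)-ns_0 .\tag{4}
$$
We also have
$$
\mathbb E\big[|y-X|^2\mid Y_{s_0}=y\big]\le\mathbb E|y-X|^2,\qquad
0\le\log\frac{\varphi_\gamma(0)}{p_\gamma(y)}\le\frac\gamma2\,\mathbb E|y-X|^2 .\tag{5}
$$
The first bound holds because the posterior reweights $P$ by a decreasing function of $|y-x|$. The second follows from Jensen's inequality. Hence $\nabla\log p_{s_0}$ grows at most linearly, while $\log p_\gamma$ and $\Delta\log p_{s_0}$ grow at most quadratically. In particular, $i_P$ and $r_P$ are continuous and grow at most quadratically.

The chain rule for divergence and the orthogonality principle give
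$$
\mathcal I(Q)=\int i_P\,dQ-D(q_s\|p_s),\qquad
\mathcal M(Q)=\int r_P\,dQ-\int|f_Q-f_P|^2q_{s_0}.\tag{6}
$$

Call a bounded Borel function $g$ *admissible* for $P$ if
$$
\int g\,dP=\int g\,|x|^2dP=\int g\,r_P\,dP=0 .\tag{7}
$$
Write $p=p_{s_0}$, let $\|\cdot\|_p$ be the norm of $L^2(p\,dy)$, and set $\psi_g(y)=\mathbb E[g(X)\mid Y_{s_0}=y]$.

**Proposition 4.** *Let $g$ be admissible for $P$, with $|g|\le\frac12$. One of the two laws $P'=(1\pm g)P$ satisfies*
$$
\mathcal E(P')=\mathcal E(P),\qquad
\mathcal M(P')\le\mathcal M(P)-\frac{\|\nabla\psi_g\|_p^2}{2s_0^2},\qquad
\mathcal I(P')\ge\mathcal I(P)-\mathbb E\big[\mathbb E[g(X)\mid Y_s]^2\big].
$$

*Proof:* Replacing $g$ by $-g$ if necessary, assume $\int g\,i_P\,dP\ge0$, and take $P'=(1+g)P$. The first claim follows from (7). By (4),
$$
f_{P'}-f_P=\frac{\nabla\psi_g}{s_0(1+\psi_g)} .
$$
So (6) and (7) give $\mathcal M(P')=\mathcal M(P)-s_0^{-2}\int|\nabla\psi_g|^2(1+\psi_g)^{-1}p$, which yields the second claim. The third follows from (6) on bounding $D(p'_s\|p_s)$ by the $\chi^2$-divergence, which equals $\mathbb E[\mathbb E[g(X)\mid Y_s]^2]$. ∎

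The reduction in MMSE involves a gradient, while the loss of information does not. An optimal input therefore cannot have room for rapidly oscillating perturbations. To make this precise, define
$$
\psi_a(y)=\frac{\varphi_{s_0}(y-a)}{p(y)},\qquad\mathcal H=\operatorname{span}\{\psi_a:\ a\in\operatorname{supp}P\}.
$$
By (5), $\psi_a$ and $|\nabla\psi_a|$ are at most $C\mathrm e^{C|y|}$, locally uniformly in $a$. Since $\psi_ap$ is a Gaussian density, dominated convergence shows that $a\mapsto\psi_a$ is continuous into the Hilbert space $H^1(p)$ with squared norm $\|\psi\|_p^2+\|\nabla\psi\|_p^2$.

**Proposition 5** (*Reverse Poincaré inequality*). *If $s\le s_0$ and $P$ is optimal, there is an $\Omega_0<\infty$ such that*
$$
\|\nabla\psi\|_p\le\Omega_0\|\psi\|_p\qquad\text{for all }\psi\in\mathcal H.\tag{8}
$$

*Proof:* *Step 1: admissible perturbations.* The law $G$ is the only maximizer of $\mathcal I$ under the power constraint, and it is infeasible. Hence $\Gamma:=\mathcal I(G)-\mathcal I(P)>0$.

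Take $g$ and $P'$ as in Proposition 4. Since $s\le s_0$, the output $Y_s$ is a degraded version of $Y_{s_0}$, and so $\mathcal I(P')\ge\mathcal I(P)-\|\psi_g\|_p^2$. By (5) and $\mathcal E(P')\le n$,
$$
\int r_{P'}\,dG\le\frac{2n}{s_0}+2\Big(n+\frac n{s_0}+n\Big)=:B .
$$
Let $\tau=\|\nabla\psi_g\|_p^2/(2s_0^2B)$, which is at most $\mathcal M(P)/B<1$, and let $Q=(1-\tau)P'+\tau G$. Then $\mathcal E(Q)\le n$, and (6) gives
$$
\mathcal M(Q)\le\int r_{P'}\,dQ\le\mathcal M(P')+\tau B\le\mathcal M(P).
$$
Thus $Q$ is feasible. By optimality of $P$ and concavity of $\mathcal I$,
$$
\mathcal I(P)\ge(1-\tau)\big(\mathcal I(P)-\|\psi_g\|_p^2\big)+\tau\,\mathcal I(G),
$$
so $\tau\Gamma\le\|\psi_g\|_p^2$. By homogeneity, the quadratic form
$$
\mathcal B(\psi)=\|\nabla\psi\|_p^2-\frac{2s_0^2B}{\Gamma}\|\psi\|_p^2
$$
satisfies $\mathcal B(\psi_g)\le0$ for every admissible $g$.

*Step 2: at most three positive directions.* We have $\psi_g=\int g(a)\psi_a\,dP(a)$. Taking normalized indicators of small balls shows that each element of $\mathcal H$ is an $H^1(p)$-limit of functions $\psi_g$ with $g$ bounded.

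Suppose $\mathcal B$ were positive definite on a four-dimensional subspace of $\mathcal H$. Approximating a basis, we would obtain bounded $g_1,\dots,g_4$ such that $\mathcal B(\psi_g)>0$ for $g=\sum c_jg_j$ whenever $c\ne0$. But some $c\neq0$ solves the three linear equations (7). This contradicts Step 1.

*Step 3: all of $\mathcal H$.* Let $F\subset\mathcal H$ be a subspace of maximal dimension on which $\mathcal B$ is positive definite, so $\dim F\le3$. Let $\Pi$ be the $\mathcal B$-orthogonal projection onto $F$. By maximality $\mathcal B(\psi-\Pi\psi)\le0$, so $\mathcal B(\psi)\le\mathcal B(\Pi\psi)$ on $\mathcal H$.

If (8) fails, there are $\psi_j\in\mathcal H$ with $\|\nabla\psi_j\|_p=1$ and $\|\psi_j\|_p\to0$. This sequence is bounded in $H^1(p)$ and tends to zero in $L^2(p)$, so it tends weakly to zero in $H^1(p)$. The map $\Pi$ is bounded and has finite rank, so $\Pi\psi_j\to0$. However, $\mathcal B(\psi_j)\to1$, a contradiction. ∎

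**Proposition 6** (*Counting mass points*). *If $P$ satisfies (8), the number of points of $\operatorname{supp}P$ in a ball of radius one is bounded in terms of $n$, $s_0$ and $\Omega_0$.*

*Proof:* We work in $L^2(\mathbb R^n)$ with Lebesgue measure. Put $b=\frac12\nabla\log p$, and for $\psi\in\mathcal H$ put $w=\psi\sqrt p$. Both $w$ and $\nabla w$ have Gaussian decay, so integration by parts gives
$$
\|\nabla\psi\|_p^2=\|\nabla w-bw\|^2=\|\nabla w\|^2+\|bw\|^2+\int(\operatorname{div}b)\,w^2 .
$$
By (4), $\operatorname{div}b\ge-ns_0/2$. With $\Omega^2=\Omega_0^2+ns_0/2$, we obtain
$$
\|\nabla w\|^2+\|bw\|^2\le\Omega^2\|w\|^2 .\tag{9}
$$

Let $a_1,\dots,a_k$ be distinct support points within distance one of a point $z$. The functions $w_j=\varphi_{s_0}(\cdot-a_j)/\sqrt p$ are linearly independent. For each coordinate $l$, they are eigenfunctions of
$$
A_l=y_l+s_0^{-1}(\partial_l+b_l),\qquad A_lw_j=a_{j,l}\,w_j .
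$$
Let $u_1,\dots,u_k$ be their Gram–Schmidt orthonormalization. In this basis $A_l$ is triangular:
$$
(A_l-a_{j,l})u_j=\sum_{h<j}\langle u_h,A_lu_j\rangle\,u_h .
$$
For $h<j$ we have $\langle A_lu_h,u_j\rangle=0$. Multiplication operators are symmetric and $\partial_l$ is antisymmetric, so
$$
\langle u_h,A_lu_j\rangle=\langle u_h,A_lu_j\rangle-\langle A_lu_h,u_j\rangle=\frac2{s_0}\langle u_h,\partial_lu_j\rangle .
$$
Bessel's inequality gives $\|(A_l-a_{j,l})u_j\|\le2\|\partial_lu_j\|/s_0$. By the definition of $A_l$ and (9),
$$
\big\|\,|y-a_j|\,u_j\big\|\le\frac{3\|\nabla u_j\|+\|bu_j\|}{s_0}\le\frac{4\Omega}{s_0}.
$$
Each $u_j$ is thus localized in both position and frequency:
$$
\|\nabla u_j\|^2+\big\|\,|y-z|\,u_j\big\|^2\le M:=\Omega^2+(1+4\Omega/s_0)^2 .
$$

The left side is the quadratic form of the harmonic oscillator $-\Delta+|y-z|^2$. Its eigenvalues are $n+2(\alpha_1+\dots+\alpha_n)$, with $\alpha_l$ nonnegative integers. Let $E$ be the span of the eigenfunctions with eigenvalue at most $2M$. Then $\dim E\le(M+1)^n$, and each $u_j$ has at least half of its squared norm in $E$. Since the $u_j$ are orthonormal, $k/2\le\dim E$. Hence $k\le2(M+1)^n$. ∎

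### A. Proof of Theorem 1(a)

An optimal law satisfies (8) by Proposition 5. Proposition 6 then gives the bound $N$. ∎

## V. When Can the Optimality Condition Hold Everywhere

This section proves Theorem 1(b). Let $s>s_0$ and let $P$ be optimal. We derive a first-order condition and show that it can hold on all of $\mathbb R^n$ only if $P$ is Gaussian. That case is excluded by the next result.

**Proposition 7.** *For $s>s_0$ and $0<\beta<1$, no Gaussian law, with any mean and any covariance matrix, is optimal.*

*Proof:* See Appendix B. ∎

*The first-order condition.* Fixing the estimator $f_P$ makes the problem convex. Consider the triples in $\mathbb R^3$ that are componentwise at most
$$
\Big(\mathcal I(Q)-\mathcal I(P),\ \ \mathcal E(P)-\mathcal E(Q),\ \ \mathcal M(P)-\int r_P\,dQ\Big)
$$
for some $Q$. They form a convex set containing the origin. Since $\mathcal M(Q)\le\int r_P\,dQ$ and $P$ is optimal, this set misses the open positive orthant. By separation, there are $\alpha,\lambda,\nu\ge0$, not all zero, such that $P$ maximizes
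$$
\alpha\,\mathcal I(Q)-\lambda\,\mathcal E(Q)-\nu\int r_P\,dQ .
$$

For any law $P$ and $Q=(1-\epsilon)P+\epsilon\delta_x$, (6) gives
$$
\mathcal I(Q)=\int i_Q\,dQ\ge(1-\epsilon)\mathcal I(P)+\epsilon\,i_Q(x).\tag{10}
$$
Let $\epsilon\to0$ and use the lower semicontinuity of divergence. We find that
$$
K(x):=\alpha\,i_P(x)-\lambda|x|^2-\nu\,r_P(x)\le\int K\,dP\qquad\text{for all }x .
$$
Since $K$ is continuous, equality holds on $\operatorname{supp}P$.

*Analyticity.* We have $i_P=-(\log p_s)*\varphi_s+\text{const}$. By (4) and Gaussian integration by parts,
$$
r_P=\frac n{s_0}+W*\varphi_{s_0},\qquad W=s_0^{-2}\big(|\nabla\log p_{s_0}|^2+2\Delta\log p_{s_0}\big).
$$
The convolution of a Gaussian density with a continuous function of polynomial growth extends to an entire function on $\mathbb C^n$. Hence $K$ is real analytic, and it remains to show that $K$ is not constant. Suppose that it is.

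*Case $\alpha=0$.* The function $\lambda|x|^2+\nu r_P(x)$ is constant and $r_P\ge0$, so $\lambda=0$. Then $\nu>0$ and $r_P\equiv\mathcal M(P)$. It follows that
$$
\frac n{1+s_0}=\mathcal M(G)\le\int r_P\,dG=\mathcal M(P)\le nm ,
$$
which contradicts $\beta<1$.

*Case $\alpha>0$.* Since $s>s_0$, we can write $\varphi_{s_0}=\varphi_\gamma*\varphi_s$ with $\gamma^{-1}=s_0^{-1}-s^{-1}$. For some constant $c$,
$$
\big(\alpha\log p_s+\lambda|\cdot|^2+\nu\,W*\varphi_\gamma-c\big)*\varphi_s=0 .
$$
The Fourier transform of $\varphi_s$ is smooth and has no zeros, so convolution with $\varphi_s$ is injective on tempered distributions. The expression in parentheses therefore vanishes. Consequently $\log p_s$ extends to an entire function $\ell$.

The density $p_s$ is itself entire, with $|p_s(z)|\le\varphi_s(0)\mathrm e^{s|\operatorname{Im}z|^2/2}$. Since $p_s=\mathrm e^\ell$ on $\mathbb C^n$, we get $\operatorname{Re}\ell(z)\le C(1+|z|^2)$. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $\ell$ is a polynomial of degree at most two. So $p_s$ is Gaussian, and dividing characteristic functions shows that $P$ is Gaussian. This contradicts Proposition 7.

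Thus $K-\int K\,dP$ is a nonzero real-analytic function that vanishes on $\operatorname{supp}P$. For $n=1$ its zeros have no accumulation point. ∎

## VI. Conclusion

For every $0<\beta<1$, the optimal scalar input under an MMSE disturbance constraint is discrete. So is the optimal input of any length when the unintended receiver is at least as strong as the intended one. Mixed inputs with a Gaussian component are never optimal, although they achieve the optimal value to within a constant, and to within $o(1)$ in the limit of Theorem 4.

Two questions remain open. The first is whether optimal inputs are discrete for $n\ge2$ and $s>s_0$, where we have proved only that they are singular. The second is whether the support is infinite at every SNR.

## Appendix A: Existence of an Optimal Input

The set $\{\mathcal E\le n\}$ is weakly compact and contains the feasible law $\mathcal N(0,\beta\mathbf I)$. It suffices to show that $\mathcal M$ and $\mathcal I$ are weakly continuous on it; compare Wu and Verdú [19].

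Let $P_k\to P$ weakly in this set. The output densities $p^k_\gamma$ and the estimators $f_{P_k}$ converge pointwise. We have
$$
\mathcal M(P_k)=\frac n{s_0}-\int|f_{P_k}(y)-y|^2p^k_{s_0}(y)\,dy .
$$
The integrand is at most $\int|y-x|^2\varphi_{s_0}(y-x)\,dP_k(x)$. This majorant converges pointwise, and both it and its limit have integral $n/s_0$. Generalized dominated convergence gives $\mathcal M(P_k)\to\mathcal M(P)$.

Up to a constant, $\mathcal I(P_k)=-\int p_s^k\log p_s^k$. The densities are uniformly bounded, and $-u\log u\le u|y|+\mathrm e^{-|y|}$ for $u\ge0$. Hence $|p_s^k\log p_s^k|\le C(1+|y|)p_s^k+\mathrm e^{-|y|}$. The second-moment bound makes the tails uniformly small, so $\mathcal I(P_k)\to\mathcal I(P)$. ∎

## Appendix B: Proof of Proposition 7

We add a rare large pulse, as in on-off signaling [20] and [1, Prop. 12].

Let a Gaussian law be feasible. After centering and rotating, its coordinates are independent, with variances $\sigma_1\le\dots\le\sigma_n$. Put $\omega_j=1+s_0\sigma_j$ and $m_j=\sigma_j/\omega_j$, so that $\mathcal M=\sum m_j$. Using the $m_j$ as parameters,
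$$
\frac{\partial\mathcal E}{\partial m_j}=\omega_j^2,\qquad
\frac{\partial\mathcal I}{\partial m_j}=\frac{s_0\omega_j}2+\frac{s-s_0}{2(1+(s-s_0)m_j)}.\tag{11}
$$

Let $\gamma=3s_0/(4\omega_1)$. Let the scalar $V_a$ equal $a$ with probability $\epsilon=\mathrm e^{-\gamma a^2/3}$, and $0$ otherwise. Its power is $t=\epsilon a^2$, which tends to zero as $a\to\infty$.

At SNR $\gamma$, a threshold test at $0.9a$ has error probability at most $\mathrm e^{-0.405\gamma a^2}+\epsilon\bar\Phi(0.1a\sqrt\gamma)=o(\epsilon)$. This bounds the MMSE, and Fano's inequality bounds the information:
$$
\xi:=\mathrm{mmse}(V_a,\gamma)=o(t),\qquad
I_1(V_a,\gamma)\ge h_b(\epsilon)-h_b(o(\epsilon))=\frac{s_0}{4\omega_1}t-o(t).
$$

Add an independent copy of $V_a$ to the first coordinate, while changing the $m_j$ by $O(t)$ as specified below. For large $a$, both effective SNRs in Proposition 3 exceed $\gamma$. The pulse therefore adds $t$ to $\mathcal E$, at most $\xi$ to $\mathcal M$, and at least $\frac{s_0}{4\omega_1}t-o(t)$ to $\mathcal I$.

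*Case $\sigma_1=\sigma_n$.* Feasibility gives $\sigma_1\le\beta<1$, so the power constraint is slack. If $\sigma_1=0$, the input is constant and is not optimal. Otherwise lower $m_1$ by $\xi$. For large $a$ the new input is feasible and has larger $\mathcal I$.

*Case $\sigma_1<\sigma_n$.* Fix $1<\kappa<(\omega_1+\omega_n)/(2\omega_1)$ and let $\tau=\kappa t/(\omega_n^2-\omega_1^2)$. Raise $m_1$ by $\tau$ and lower $m_n$ by $\tau+\xi$. Then $\mathcal M$ does not increase, and $\mathcal E$ changes by $(1-\kappa)t+o(t)<0$. The last term of (11) decreases in $m_j$, so $\mathcal I$ changes by at least
$$
\Big(\frac{s_0}{4\omega_1}-\frac{\kappa s_0}{2(\omega_1+\omega_n)}\Big)t-o(t)>0 .
$$
In both cases the Gaussian law is not optimal. ∎

## Appendix C: Proof of Theorem 2

Suppose that $P_k$ is optimal for $s=s_k\to\infty$ and that each $P_k$ has bounded support. We may assume that $P_k\to P_\infty$ weakly.

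*Step 1: the limit has infinite support.* Comparison with $\mathcal N(0,\beta\mathbf I)$ gives $I_n(P_k,s_k)\ge\frac12\log(\beta s_k)$. By Proposition 1, $I_n(P_k,\gamma)\ge\frac12\log(\beta\gamma)$ for all $\gamma\le s_k$. By Appendix A, this bound holds for $P_\infty$ and every $\gamma$. So $P_\infty$ has infinite support.

*Step 2: slack in both constraints at bounded cost.* Pick five points of $\operatorname{supp}P_\infty$. Take continuous bumps $0\le g_1,\dots,g_4\le\frac12$ with disjoint supports, positive at the first four points respectively and zero at the fifth. For each $k$, choose a unit vector $c^k$ such that $g^k=\sum_jc_j^kg_j$ is admissible for $P_k$.

Along a subsequence, $g^k$ converges uniformly to a function $g$ that is not constant on $\operatorname{supp}P_\infty$. Gaussian convolution is injective, so the corresponding $\psi_g$ is not constant. The output densities and the gradients $\nabla\psi_{g^k}$ converge pointwise. By Fatou's lemma, the norms of these gradients are bounded away from zero for large $k$.

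Apply Proposition 4 to $tg^k$, with $0<t\le1$. There is a $\kappa>0$, independent of $t$ and of large $k$, such that the resulting law satisfies
$$
\mathcal E\le n,\qquad\mathcal M\le nm-2\kappa t^2,\qquad\mathcal I\ge\mathcal I(P_k)-t^2 .
$$
Now multiply the input by $\sqrt{1-\tau}$, where $\tau=\kappa s_0t^2/(n(n+2))$ and $t$ is small. By (2), $\mathcal M$ rises by at most $n(n+2)\tau/s_0=\kappa t^2$. By Proposition 1, $\mathcal I$ falls by at most $n\tau$.

Setting $\eta=\min(n\tau,\kappa t^2)$, we have obtained laws $P^\eta$ with
$$
\mathcal E(P^\eta)\le n-\eta,\qquad\mathcal M(P^\eta)\le nm-\eta,\qquad\mathcal I(P^\eta)\ge\mathcal I(P_k)-A\eta ,
$$
where $A$ depends on neither $k$ nor $\eta$. For fixed $k$, we have $P^\eta\to P_k$ weakly as $\eta\to0$, and all these laws are supported in one ball $\{|x|\le R\}$.

*Step 3: a distant mass point.* Fix $k$ and a point $x$ with $|x|>R$. Let $Q=(1-\epsilon)P^\eta+\epsilon\delta_x$ with $\epsilon=\eta/(|x|+R)^2$. Since $|f_{P^\eta}|\le R$, we have $r_{P^\eta}(x)\le(|x|+R)^2$, so $Q$ is feasible by (6). Use (10) and the optimality of $P_k$, and let $\eta\to0$. This gives
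$$
i_{P_k}(x)\le\mathcal I(P_k)+A(|x|+R)^2 .
$$
On the other hand, the output density of $P_k$ at SNR $s_k$ is at most $\varphi_{s_k}(0)\exp\big(-\frac{s_k}2([|y|-R]^+)^2\big)$. By Jensen's inequality,
$$
i_{P_k}(x)\ge\frac{s_k}2(|x|-R)^2-\frac n2 .
$$
Letting $|x|\to\infty$ gives $s_k\le2A$, which is false for large $k$. The statement for $n=1$ follows from Theorem 1. ∎

## Appendix D: The MMSE Constraint and the Minimum Distance

**Proposition 8.** *Let $X$ be feasible, $d>0$ and $0<\eta\le\frac12$. Suppose that $\sum_{c\in\mathcal S}\mathrm e^{-|c|^2/(2s_0)}\le\mathrm e^{n\vartheta}$ for every $d$-separated set $\mathcal S\subset\mathbb R^n$. Then*
$$
I_n(X,s_0)\le\frac12+\vartheta+\eta\Big[\frac12\log(1+s_0)-\vartheta\Big]^++h_b(\eta)+\frac{\mathrm e^{-L}}{\eta\,\bar\Phi(d/2)}.\tag{12}
$$

*Proof:* Let $X\sim P$, $U=\sqrt{s_0}X$ and $r(u)=s_0r_P(u/\sqrt{s_0})$. Then $r$ is the risk of an estimator of $u$ from $u+Z$, and $\mathbb E\,r(U)\le n\mathrm e^{-L}$. The set $\mathcal G=\{r\le n\mathrm e^{-L}/\eta\}$ is closed, and $\mathbb P[U\notin\mathcal G]\le\eta$.

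Le Cam's two-point argument gives
$$
r(u)+r(u')\ge\frac{|u-u'|^2}2\int\min\{\varphi_1(y-u),\varphi_1(y-u')\}\,dy=|u-u'|^2\,\bar\Phi\Big(\frac{|u-u'|}2\Big).
$$
So two points of $\mathcal G$ at distance less than $d$ are at distance at most $\zeta$, where $\zeta^2=2n\mathrm e^{-L}/(\eta\bar\Phi(d/2))$.

Choose $c_1,c_2,\dots$ greedily, with $c_k$ a point of least norm among the points of $\mathcal G$ at distance at least $d$ from all earlier choices. Only finitely many $c_k$ lie in any ball. Hence each $u\in\mathcal G$ is at distance less than $d$ from some $c_k$, and we let $c(u)$ be the first such point. Then $|c(u)|\le|u|$ and $|u-c(u)|\le\zeta$.

Conditionally on $U\in\mathcal G$, the chain rule and the Gibbs inequality give
$$
I(U;U+Z\mid\mathcal G)\le H(c(U)\mid\mathcal G)+\frac{\zeta^2}2\le\frac{\mathbb E[|U|^2\mid\mathcal G]}{2s_0}+n\vartheta+\frac{\zeta^2}2 .
$$
On the complement, the Gaussian capacity bound and concavity of the logarithm give
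$$
I(U;U+Z\mid\mathcal G^c)\le\frac{\mathbb E[|U|^2\mid\mathcal G^c]}{2s_0}+\frac n2\log(1+s_0).
$$
Average the two bounds, add $h_b(\eta)$ for revealing the event, and use $\mathbb E|U|^2\le ns_0$. ∎

**Proposition 9.** *If $X_D$ is supported on a $d$-separated set and $0<u<\frac12$, then*
$$
\mathrm{mmse}(X_D,\gamma)\le\frac4\gamma(1-2u)^{-n/2-1}\mathrm e^{-u\gamma d^2/4}.\tag{13}
$$
*Consequently, with $\gamma_0=s_0/(1+\delta s_0)$, the mixed input of Proposition 3 satisfies*
$$
\mathrm{mmse}(X,s_0)\le\delta+\frac4{s_0}(1-2u)^{-n/2-1}\mathrm e^{-u\gamma_0d^2/4}.\tag{14}
$$

*Proof:* The nearest-point estimator is correct when $|Z|^2<\gamma d^2/4$, and its error never exceeds $2|Z|/\sqrt\gamma$. Now (13) follows from Chernoff's bound and $\mathbb E[|Z|^2\mathrm e^{u|Z|^2}]=n(1-2u)^{-n/2-1}$. Proposition 3 gives (14). ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* By Propositions 1 and 2, a feasible input satisfies
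$$
I_n(X,s)\le I_n(X,\min(s,s_0))+\tfrac12\log\big(1+m[s-s_0]^+\big).\tag{15}
$$
Since also $I_n(X,s)\le\frac12\log(1+s)$, it suffices to prove $I_n(X,s_0)\le\frac12\log(1+s_e)+3$. If $L\le16n$, this follows from $s_0\le17s_e$.

Let $L>16n$, and let $\mathcal S$ be $d$-separated. Put $v=d^2/(8n)$. By Markov's inequality, $\mathcal N(0,v\mathbf I)$ gives mass at least $\frac12$ to the open ball of radius $d/2$. Moreover,
$$
\frac{|c+z|^2}{s_0+v}\le\frac{|c|^2}{s_0}+\frac{|z|^2}v .
$$
Integrating $\mathrm e^{-|y|^2/(2(s_0+v))}$ over the disjoint open balls of radius $d/2$ around the points of $\mathcal S$ therefore gives
$$
\sum_{c\in\mathcal S}\mathrm e^{-|c|^2/(2s_0)}\le2(1+s_0/v)^{n/2}.
$$

Apply Proposition 8 with $d^2=2L$, $\eta=1/L$ and $\vartheta=\log2+\frac12\log(1+4ns_0/L)$. Use $\bar\Phi(x)\ge\frac14\mathrm e^{-x^2}$ and $4ns_0/L\le4.25s_e$. Then $I_n(X,s_0)-\frac12\log(1+s_e)$ is at most
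$$
\frac12+\log2+\frac12\log4.25+\frac{\log L}{2L}+h_b(1/L)+4L\mathrm e^{-L/2}<3 .
$$

*Lower bound.* Let $s_*=\min(s,s_e)$. If $s_*\le2000$, the input $\mathcal N(0,\beta\mathbf I)$ achieves at least $\bar{\mathcal C}_n-\frac12\log2001>\bar{\mathcal C}_n-4$.

Otherwise take a maximal $d$-separated subset of $\mathbb R^n$, with $d^2=80n/s_e$. Let $X_D$ be its point nearest to $V\sim\mathcal N(0,\frac9{16}\mathbf I)$, so that $|X_D-V|\le d$. Add a Gaussian component with $\delta=m/2\le1/(2s_0)$.

The power per dimension is at most $(\frac34+\frac15)^2+\delta<1$. Since $\gamma_0\ge2s_0/3$, the last term of (14) with $u=\frac14$ is at most
$$
\frac{8\cdot2^{n/2}}{s_0}\,\mathrm e^{-10(n+L)/3}\le\frac{\mathrm e^{-L}}{2s_0}=\frac m2 .
$$
So the input is feasible.

The output $Y_s$ estimates $V$ with mean square error at most $d^2/n+\delta+1/s\le81.5/s_*$ per dimension. By data processing and the maximum entropy bound,
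$$
\tfrac1nI(X_D;Y_s)\ge\tfrac1nI(V;Y_s)\ge\tfrac12\log\frac{9s_*}{16\cdot81.5}\ge\tfrac12\log\frac{1+s_*}{145}.
$$
The Gaussian component adds $\frac12\log(1+ms/2)$. The total is at least $\bar{\mathcal C}_n-\frac12\log290>\bar{\mathcal C}_n-4$. ∎

## Appendix F: Proof of Theorem 4

Fix $0<\epsilon<1$ and $T>0$. All $o(1)$ terms below are independent of $s$.

*Upper bound.* Take $d^2=8(1-\epsilon)L$ and $\eta=1/L$ in Proposition 8. Tile $\mathbb R^n$ by cubes of side $\ell=Td/2$. Each cube contains at most $N_T$ points of a $d$-separated set $\mathcal S$. Bounding the summand by its maximum on each cube gives
$$
\sum_{c\in\mathcal S}\mathrm e^{-|c|^2/(2s_0)}\le N_T\big(2+\sqrt{2\pi s_0}/\ell\big)^n .
$$
Since $s_0/L\to\infty$, we may take
$$
\vartheta=\frac1n\log\frac{N_T}{T^n}+\frac12\log\frac{\pi s_0}{(1-\epsilon)L}+o(1).
$$
The last three terms of (12) are $O(\log L/L)$, $h_b(1/L)$ and $\mathrm e^{-\epsilon L+o(L)}$, so they vanish. By (15),
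$$
\mathcal C_n\le\frac12\log\big(1+m(s-s_0)\big)+\frac12\log\frac{\pi\mathrm e\,s_0}{(1-\epsilon)L}+\frac1n\log\frac{N_T}{T^n}+o(1).\tag{16}
$$

*Lower bound.* Now let $d^2=8(1+\epsilon)L/s_0$ and $\delta=(1-\epsilon)m$. Tile $\mathbb R^n$ by cubes of side $\ell=(T+2)d/2$. In each, place $N_T$ points at mutual distances at least $d$ inside the concentric cube of side $Td/2$. The union of these points is $d$-separated.

Draw $V\sim\mathcal N(0,(1-\epsilon)\mathbf I)$, and let $X_D$ be uniform on the $N_T$ points in the tile containing $V$. Add a Gaussian component of variance $\delta$. Since $\ell\to0$ and $\delta\to0$, the power constraint eventually holds.

We have $\gamma_0/s_0\to1$. Choose $u<\frac12$ with $2u(1+\epsilon)>1$. The last term of (14) is then $o(m)$, so the MMSE constraint eventually holds as well.

The index of the tile has entropy at least $h(V)-n\log\ell$, where $h$ is differential entropy. Hence
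$$
\frac1nH(X_D)\ge\frac12\log\big(2\pi\mathrm e(1-\epsilon)\big)-\log\ell+\frac1n\log N_T .
$$
By Proposition 1 and (13),
$$
\frac1nH(X_D)-I_n(X_D,\gamma_0)=\frac12\int_{\gamma_0}^\infty\mathrm{mmse}(X_D,\gamma)\,d\gamma\longrightarrow0 ,
$$
because $\gamma_0d^2\to\infty$. Since $s/(1+\delta s)\ge\gamma_0$, Proposition 3 now gives
$$
\mathcal C_n\ge\frac12\log\big(1+m(s-s_0)\big)+\frac12\log\frac{(1-\epsilon)^2\pi\mathrm e\,s_0}{(1+\epsilon)L}+\frac1n\log\frac{N_T}{(T+2)^n}-o(1).\tag{17}
$$
Subtract (16) and (17) from (3), and then let $T\to\infty$ and $\epsilon\to0$. A diagonal choice of $T$ and $\epsilon$ gives mixed inputs within $o(1)$ of $\mathcal C_n$. ∎
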